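# Ranking Agents by Evolutionary Dynamics from Simulated Games: Three Strategies Versus Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning agents for trading markets are often compared by estimating a table of risk-sensitive payoffs from simulations and reading off the strongest attractor of its replicator dynamics. The usual guarantees cover the Nash equilibria of the table, but not its attractors. We show that the cost of this evaluation changes sharply between three and four strategies. With three strategies and any number of players, $n$ simulations per profile recover the basins of attraction of the strategies with expected error $\tilde O(n^{-1/4})$ in every smoothed game. Entire trajectories, over infinite time, are also recovered with polynomially many simulations. With enough players, no method has error below order $n^{-1/3}$. With four strategies and a sufficiently large fixed number of players, every method has expected error at least $(\log n)^{-C}$, even when the payoffs are independent standard Gaussians.

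## 1. Introduction

The profit and the risk of a trading agent depend on the other agents in the market. Empirical game theory takes this into account by treating each algorithm as a strategy and estimating the resulting game from simulations (Walsh et al., 2002; Wellman et al., 2024). The strategies are then compared through the replicator dynamics. A strategy is considered strong if many initial populations evolve towards it.

Gao et al. (2021) use this method for three risk-averse Q-learning algorithms. They estimate a table of Sharpe ratios from 80 simulations, plot its trajectories, and identify the strongest attractor. Their accompanying theorem says that an equilibrium of an empirical risk-averse game is an approximate equilibrium of the true game. This leaves the ranking itself without a guarantee, since two games can have the same equilibria and very different basins.

The difficulty is that a basin is defined by the infinite future. The standard bound on the distance between a true and an empirical trajectory grows exponentially with time. Trajectories can also spiral many times, or pass close to saddles, before their outcome is decided.

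In summary, we prove that evolutionary evaluation has polynomial sample complexity with three strategies, and that it does not with four. For three strategies, the usual practice of plotting the dynamics of the estimated table is justified, whichever risk measure defines the payoffs (Theorem 1). Its rate is necessarily slower than the rate for the payoffs themselves (Theorem 2). For four strategies, expected error $\varepsilon$ can require $\exp(\varepsilon^{-c})$ simulations, however they are allocated and processed (Theorem 3).

## 2. Preliminaries

### 2.1 Empirical Game Theory

We consider symmetric games with $p\ge2$ players and $k$ strategies. The payoff table $\theta$ has an entry $\theta_{i,m}$ for each strategy $i$ and each vector $m\in\mathbb N^k$ of opponent counts with $\sum_jm_j=p-1$. An entry may be a mean return, a mean–variance payoff, a Sharpe ratio or any other score. We write $N_\sigma(\theta)=\{\theta':\|\theta'-\theta\|_\infty\le\sigma\}$.

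### 2.2 Replicator Dynamics

Let $\Delta$ be the simplex of populations, with vertices $e_i$, interior $\Delta^\circ$ and uniform probability measure $\operatorname{vol}$. The replicator dynamics are

$$\dot x_i=x_i\Big(f_i(x)-\sum_jx_jf_j(x)\Big),\qquad f_i(x)=\sum_m\theta_{i,m}\binom{p-1}{m}x^m .$$

Let $O_\theta(x_0)=\{x(t):t\ge0\}$ be the trajectory from $x_0$, and let $d_H$ denote Hausdorff distance.

**Definition 1.** The *basin* $\mathcal B_i(\theta)$ of strategy $i$ is the set of $x_0\in\Delta^\circ$ whose trajectory converges to $e_i$. Its size is $b_i(\theta)=\operatorname{vol}\mathcal B_i(\theta)$.

### 2.3 Smoothed Games

No accuracy guarantee can hold uniformly over tables, because multiplying a table by a tiny positive number hides it in the noise without changing its basins. We therefore use smoothed analysis (Spielman & Teng, 2004).

**Definition 2.** A *smoothed game* is a random table $\theta=\theta^0+sZ$, where $\theta^0$ is any table with entries in $[-1,1]$, $0<s\le1$, and $Z$ has independent standard Gaussian entries.

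## 3. Related Work

Basin sizes have served as a measure of strength since Walsh et al. (2002). Statistical theory has concentrated on other quantities. Tuyls et al. (2020) and Areyan Viqueira et al. (2019) treat approximate equilibria, and Gao et al. (2021) allow mean–variance payoffs. Cousins et al. (2022) treat all properties that are Lipschitz in the payoffs, which basin sizes are not. Rowland et al. (2019) treat $\alpha$-Rank, which is defined by a finite Markov chain.

Another group of works computes basins when the system is known. Panageas & Piliouras (2016) study potential games, and Hirota (2026) studies noncomputability for the replicator dynamics. Graça & Zhong (2023) show that basins of structurally stable planar systems are computable. Such systems are generic (Peixoto, 1962; Sotomayor, 1985), but genericity does not say how large a perturbation they tolerate. Our upper bound is a quantitative statement of this kind. It builds on the monotonicity of rotated vector fields, an idea of Duff (1953).

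Our lower bounds also use classical mechanisms. Theorem 2 uses the slow passage near a vanished double limit cycle (Malta & Palis, 1981). Chaos occurs with four strategies (Skyrms, 1992), and fractal basin boundaries make individual outcomes sensitive (Grebogi et al., 1983a). This alone does not make basin *sizes* sensitive, since errors can average out over initial populations. To prevent that averaging, Theorem 3 combines a contraction with Smale's (1967) derived-from-Anosov map, its embedding in a knot complement (Birman & Williams, 1983), and the long chaotic transients of Grebogi et al. (1983b).

*Table 1. Dependence of the error on $n$. Results of this paper are in bold. The lower bounds hold for every sufficiently large fixed $p$.*

| Quantity | Strategies | Guarantee |
|---|---|---|
| Equilibrium regret (Tuyls et al., 2020; Gao et al., 2021) | any | $O(n^{-1/2})$ |
| Lipschitz properties (Cousins et al., 2022) | any | $O(n^{-1/2})$ |
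| **Basin sizes** | **3** | **between $n^{-1/3}$ and $\tilde O(n^{-1/4})$** |
| **Basin sizes** | **4** | **at least $(\log n)^{-C}$** |

## 4. Guarantees for Three Strategies

### 4.1 Stability over Infinite Time

The first result makes no assumption about how the table is estimated. The error may be chosen by an adversary who knows both the game and the initial population.

**Theorem 1.** *Let $\theta$ be a smoothed game with $k=3$, and let $x_0$ be uniform on $\Delta$ and independent of $\theta$. Let $0<\sigma\le\varepsilon\le1/2$ and $\Lambda=(p/s)\log(e/\sigma)$. For an absolute constant $C$:*

*(a)* $\ \mathbb P\big[x_0\in\mathcal B_i(\theta')\setminus\mathcal B_i(\theta'')\text{ for some }i\text{ and }\theta',\theta''\in N_\sigma(\theta)\big]\le\Lambda^C\sqrt\sigma$.

*(b)* $\ \mathbb P\big[d_H(O_{\theta'}(x_0),O_{\theta''}(x_0))>\varepsilon\text{ for some }\theta',\theta''\in N_\sigma(\theta)\big]\le\Lambda^C\varepsilon^{-5/2}\sqrt\sigma$.

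The exponents do not depend on the number of players. No assumption is made about limit cycles or saddle connections.

Part (b) also covers mixed and cyclic outcomes. Suppose that, for every table in $N_\sigma(\theta)$, each trajectory that comes within $2\varepsilon$ of a set $U$ eventually stays in $U$. Then, outside the event in (b), either all of these tables or none of them make the trajectory from $x_0$ settle in $U$.

The proof is in Appendices A–C. In logarithmic coordinates, rotating every velocity by the same angle gives the dynamics of another game. As the angle grows, a trajectory sweeps monotonically across a covering surface. Its outcome can be uncertain only when it sweeps past a rest point or the boundary. Many such events force it to wind many times. A trajectory that winds many times nearly closes up, and this creates a barrier for the other angles.

### 4.2 Sample Complexity

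**Assumption 1.** From $n\ge2$ simulations per profile we obtain a table $\hat\theta$ with
$$\mathbb P\big[|\hat\theta_{i,m}-\theta_{i,m}|>t\mid\theta\big]\le C_0e^{-c_0nt^2}\qquad(0<t\le1).$$

By Bernstein's inequality, this holds for the mean–variance estimator of Gao et al. (2021) when the centered returns are uniformly sub-Gaussian.

**Corollary 1.** *Under Assumption 1, every smoothed game with $k=3$ satisfies*
$$\mathbb E\operatorname{vol}\big(\mathcal B_i(\hat\theta)\,\triangle\,\mathcal B_i(\theta)\big)\le C'\Big(\frac{p\log n}{s}\Big)^{C}n^{-1/4},$$
*where $C$ is absolute and $C'$ depends only on $c_0,C_0$. There is also a confidence interval for $b_i(\theta)$ that has coverage at least $1-1/n$ for every fixed table, and whose expected width in a smoothed game obeys the same bound.*

## 5. Limits of Evaluation by Simulation

For the lower bounds, a simulation of a profile returns each player's table entry plus independent $\mathcal N(0,1)$ noise. Mean returns, mean–variance payoffs and Sharpe ratios then all define the same dynamics.

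A *procedure* runs $n$ simulations, possibly chosen adaptively and at random, and names a strategy. It makes a *gross error* if some strategy has $b_i(\theta)\ge0.99$ and it names a different one. Any estimator of the basin sizes gives a procedure, by naming the largest estimate. A lower bound on gross errors is therefore also a lower bound, up to a constant, on $\mathbb E\max_i|\hat b_i-b_i|$.

### 5.1 Three Strategies

**Theorem 2.** *There is $p_0$ such that, for every smoothed game with $k=3$ and $p\ge p_0$, there is $c>0$ for which every procedure makes a gross error with probability at least $cn^{-1/3}$, for all large $n$.*

### 5.2 Four Strategies

**Theorem 3.** *There is $p_0$ such that, for every smoothed game with $k=4$ and $p\ge p_0$, there is $C$ for which every procedure makes a gross error with probability at least $(\log n)^{-C}$, for all large $n$.*

The number of players and the law of the game stay fixed as $n$ grows. In particular, the theorem applies to a table of independent standard Gaussians.

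In the hard games, 99% of all populations are first compressed into an exponentially thin bundle. The bundle then passes through a long chaotic transient, which amplifies errors in the table. It remains thin enough to leave as a whole, towards one of two strategies. The proofs of Theorems 2 and 3 are in Appendices D–F.

## 6. Discussion

The obstruction in Theorem 3 concerns the rate. With the Gaussian simulator and sample means, $\mathbb E|b_i(\hat\theta)-b_i(\theta)|\to0$ for every $k$, because translation is continuous in $L^1_{\mathrm{loc}}$. The theorem shows that this convergence can be at best polylogarithmic. It does not say that most four-strategy games are hard.

Two questions remain open. We do not know the exact exponent for three strategies, which lies between $1/4$ and $1/3$ when $p\ge p_0$. Also, $p_0$ comes from polynomial approximation and is not explicit, so the lower bounds do not cover two-player games. The constants in Theorem 1 are not optimized, and it does not certify any particular experiment with 80 simulations.

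## 7. Conclusions

We have given finite-sample guarantees for the trajectories and basins that are used to rank agents in empirical game theory. With three strategies they can be learned from polynomially many simulations, for any number of players and for risk-sensitive payoffs. With four strategies, no procedure has a polynomial guarantee of this kind.

# Appendix

Let $\Pi$ be the orthogonal projection onto $H=\{w\in\mathbb R^k:\sum_iw_i=0\}$. The map $y=\Pi\log x$ is a diffeomorphism from $\Delta^\circ$ to $H$. In these coordinates the dynamics are

$$\dot y=F_\theta(x)=\sum_mc_m\binom{p-1}{m}x^m,\qquad c_m=\Pi(\theta_{1,m},\dots,\theta_{k,m}).$$

A *field* is a smooth map $\Delta^\circ\to H$, read as the velocity of $y$. Distances refer to $x$ unless they carry the prefix $y$. With $\xi(x)=\min_ix_i$, direct differentiation gives

$$|x-x'|\le|y-y'|,\qquad|\log(x_i/x_i')|\le2|y-y'|,\tag{1}$$

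$$|y-y'|\le2|x-x'|/\xi(x)\quad\text{if }|x-x'|\le\xi(x)/2.\tag{2}$$

Along a straight segment in $\Delta^\circ$, every $x_i$ and every ratio $x_i/x_j$ is monotone. In Appendices A–C we have $k=3$ and identify $H$ with $\mathbb C$.

## A. Few Rotations Have an Uncertain Outcome

Let $F$ be a field that is $L$-Lipschitz in $y$ and has at most $N_0$ zeros. Let $D'\subset D$ be distinct closed discs in the plane of $\Delta$, with a common center in $\Delta$. Fix $x_0\in\Delta^\circ\setminus D$, and let $S$ be the shortest segment from $x_0$ to $D$. Assume that:

- $S$ has $y$-length at most $\ell$, and $|F|\ge v>0$ on $S$;
- the $y$-distance between $D'\cap\Delta^\circ$ and $\Delta^\circ\setminus D$ is at least $g\in(0,1]$.

Fix $0<\delta\le1/100$. A *$\varphi$-field* is a field $G$ with $|G-e^{\mathrm i\varphi}F|\le\delta|F|$ everywhere. It has the same zeros as $F$, and its direction is within $2\delta$ of that of $e^{\mathrm i\varphi}F$. Call $\varphi$ *uncertain* if the trajectory from $x_0$ reaches $D'$ for one $\varphi$-field and never reaches $D$ for another.

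**Proposition A.1.** *The uncertain angles have measure $O(\sqrt{K\delta})$, where $K=(N_0+1)(1+\ell)(L/v+1/g)$.*

*Proof.* It suffices to consider a window of angles of length $1/10$. Choose in it a maximal $5\delta$-separated set $\varphi_1<\dots<\varphi_Q$ of uncertain angles. The measure to be bounded is at most $10\delta Q$.

For each $j$, fix a $\varphi_j$-trajectory $\gamma_j$ that reaches $D'$ and a $\varphi_j$-trajectory $\zeta_j$ that avoids $D$. Wherever trajectories of different indices meet, the one with the larger index crosses the other transversally from right to left.

*Step 1: lifting.* Take a Möbius transformation that sends the exterior of $D$, including $\infty$, to the unit disc, sends $x_0$ to $0$, and sends $S$ to $[0,1]$. Lift polar coordinates to the strip $\{(r,\alpha)\in[0,1]\times\mathbb R\}$.

The initial directions of our trajectories lie in an open half-plane. Lift the trajectories so that their initial values of $\alpha$ lie in a common interval of length less than $\pi$ inside $(-2\pi,2\pi)$. These values increase with the index.

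Let $\tilde\gamma_j$ be the lift of $\gamma_j$ up to its first hit of $D$. It is a simple arc across the strip, and its left side is the side of large $\alpha$. A lifted trajectory of larger index starts to the left of $\tilde\gamma_j$. It cannot meet $\tilde\gamma_j$ while $0<r<1$, since at the first meeting it would arrive from the left. The symmetric statement holds for smaller indices. In particular, the arcs $\tilde\gamma_j$ are ordered.

For $1<j<Q$, let $\Omega_j$ be the closed Jordan region of the strip between $\tilde\gamma_{j-1}$ and $\tilde\gamma_{j+1}$. The lift of $\zeta_j$ starts in $\Omega_j$ and cannot cross these arcs or reach $r=1$. Nor can it approach $r=0$ again. Indeed, near $r=0$ the region projects into a $y$-sector at $x_0$ of opening less than $1/4$, which contains the directions of all our fields there. In this sector $|y-y(x_0)|$ increases. So the lift of $\zeta_j$ stays in $\Omega_j$ forever, eventually bounded away from $r=0$.

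*Step 2: every $\Omega_j$ contains a marked point.* Mark all lifts of $\infty$ and of the zeros of $F$. Suppose that $\Omega_j$ contains no marked point.

The set $\Delta^\circ\cup\operatorname{int}D$ is star-shaped. Hence any point outside it is joined to $\infty$ by a ray that avoids it, and a lift of this ray cannot cross any $\tilde\gamma_i$. It follows that $\Omega_j$ projects into $\Delta^\circ$.

The lift of $\zeta_j$ is therefore eventually confined to a compact set on which its field is smooth and nonzero. By the Poincaré–Bendixson theorem, $\Omega_j\cap\{r>0\}$ contains a periodic orbit. That orbit encloses a zero, which lies in $\Omega_j$. This is a contradiction.

A marked point lies on no $\tilde\gamma_i$, so it belongs to at most two regions. Consequently, if $Q'$ consecutive arcs all lie in $\{|\alpha|\le2\pi W\}$, then

$$Q'\le2+2(N_0+1)(2W+1).\tag{3}$$

*Step 3: bounding the winding.* Let $w\ge10\delta$ and suppose that $\varphi_1+w\le\varphi_j\le\varphi_Q-w$. Put
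$$d=\frac{w}{200(L/v+1/g)},\qquad W=\lfloor3(1+\ell/d)\rfloor+1 .$$
We claim that $|\alpha|\le2\pi W$ on $\tilde\gamma_j$.

Otherwise $\tilde\gamma_j$ meets $W$ distinct lifts of $S$. Cut $S$ into at most $1+\ell/d$ pieces of $y$-length at most $d$. One piece contains four of these meeting points. Among them are $a=\gamma_j(t_1)$ and $b=\gamma_j(t_2)$, with $t_1<t_2$, whose values of $\alpha$ differ by at least $6\pi$. Close $\gamma_j[t_1,t_2]$ along $S$ to obtain a loop $\Gamma_0$. Its winding numbers about $x_0$ and about $D'$ differ by at least $3$.

We now work in $y$-coordinates and write $\tau=1/(10L)$. Grönwall's inequality gives $|F(\gamma_j(t))-F(a)|\le|F(a)|/4$ for $t_1\le t\le t_1+\tau$. Thus this part of $\gamma_j$ is *monotone*, meaning that some linear function is strictly monotone along it. Every piece of $S$ is also monotone.

A monotone arc avoids a ray from any point not on it. So a loop made of $l$ monotone arcs has winding numbers of absolute value at most $l-1$. Applied to $\Gamma_0$, this forces $t_2>t_1+\tau$. Define the closed curve

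$$\Gamma(t)=\gamma_j(t)+\big(1-(t-t_1)/\tau\big)_+\,(b-a),\qquad t_1\le t\le t_2 .$$

The curves $\Gamma$ and $\Gamma_0$ differ by a loop made of three monotone arcs. This loop is contractible within $y$-distance $d<g$ of $\gamma_j[t_1,t_1+\tau]$, and so away from $D'$. The winding number about $D'$ is therefore unchanged, and that about $x_0$ changes by at most $2$. So these two winding numbers of $\Gamma$ are different. (If $\Gamma$ passes through $x_0$, translate it by an arbitrarily small amount.)

On the modified part of $\Gamma$ we have $|F(\Gamma)|\ge0.7v$ and
$$|\Gamma'-e^{\mathrm i\varphi_j}F(\Gamma)|\le\delta|F(\gamma_j)|+11Ld\le(w/5)|F(\Gamma)|.$$
The final bound also holds on the rest of $\Gamma$. Hence $\gamma_Q$ crosses $\Gamma$ only from right to left, and $\gamma_1$ only from left to right. The winding number of $\Gamma$ is thus nondecreasing along $\gamma_Q$ and nonincreasing along $\gamma_1$. Both curves run from $x_0$ to $D'$, so the two winding numbers are equal. This contradiction proves the claim.

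*Step 4: conclusion.* The claim applies to all but $O(w/\delta)$ indices. By (3), $Q=O(w/\delta+N_0+1+K/w)$. Choose $w=10\sqrt{K\delta}$. We may assume $K\delta\le1$, and then $\delta Q=O(\sqrt{K\delta})$. ∎

## B. From Additive Errors to Small Rotations

Near a zero of $F$, a small additive error can change the direction completely. We repair this by moving the zeros of the perturbed field back to those of $F$. Here $DF$ is the derivative in $x$ along the plane of $\Delta$, and $\lambda(x)$ is its least singular value. Put

$$\nu=\min_{x\in\Delta}\big(|F(x)|+\lambda(x)^2\xi(x)\big),\qquad\rho=\min\{1,\operatorname{dist}(x_0,F^{-1}(0))\}.$$

**Lemma B.1.** *There is an absolute constant $C_1$ with the following property. Let $F,G$ be smooth on $\Delta$, with $\|F\|_{C^2}\le L$, $L\ge1$, and $\|G-F\|_{C^1}\le\eta$. Suppose that*
$$\delta:=C_1L\eta/(\nu\rho)\le1/100 .$$
*Then there are a field $\tilde G$ with $|\tilde G-F|\le\delta|F|$ and a diffeomorphism $h$ of $\Delta^\circ$ that maps its trajectories to those of $G$. Moreover, $h(x_0)=x_0$ and $|h(x)-x|\le\delta\xi(x)$.*

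*Proof.* Let $z$ be a zero of $F$, and write $\lambda=\lambda(z)$ and $\xi=\xi(z)$. Then $\lambda^2\xi\ge\nu$, so $L\eta/\lambda^2$ and $\eta/(\lambda\xi)$ are at most $\delta/C_1$.

The map $x\mapsto x-DF(z)^{-1}G(x)$ is a contraction of the ball of radius $2\eta/\lambda$ about $z$, and this ball lies in $\Delta^\circ$. So $G(z+d)=0$ for some $|d|\le2\eta/\lambda$. Taylor's formula gives $|DF(z)d|\le2\eta$, and also

$$|F(x)|\ge\lambda|x-z|/2\quad\text{for }x\in\Delta,\ |x-z|\le\lambda/(2L).\tag{4}$$

Let $r_z=\rho\lambda/(8L)$. Call the $y$-balls about $z$ of radii $r_z$ and $r_z/2$ the *outer* and *inner* balls. By (1) and (4), the outer balls of different zeros are disjoint and avoid $x_0$. Choose a cutoff $\chi$ that equals $1$ on the inner ball, is supported in the outer ball, and has $y$-gradient $O(1/r_z)$. Set $h(x)=x+\chi(x)d$ on each outer ball, and $h(x)=x$ elsewhere.

In $y$-coordinates the displacement is $\Pi(\log(1+\chi d_i/x_i))_i$. By (1), $x_i\ge e^{-2}\xi$ on the outer ball, so
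$$\|D_yh-I\|=O\big(|d|/(\xi r_z)\big)=O(\delta/C_1).$$
Thus $h$ is a diffeomorphism with the required displacement bound. Put $\tilde G=(D_yh)^{-1}G\circ h$. It remains to show that $|G\circ h-F|=O(\delta/C_1)|F|$.

On an inner ball, $G\circ h-F$ vanishes at $z$ and has $x$-derivative at most $\eta+L|d|\le3L\eta/\lambda$. The bound follows from (4).

On an outer ball,
$$|G\circ h-F|\le\eta+|DF(z)d|+L(r_z+|d|)|d|\le4\eta,$$
and away from the outer balls the difference is at most $\eta$. So it suffices to show that $|F|\ge\rho\nu/(256L)$ outside the inner balls.

Suppose that $|F(x)|<\rho\nu/(256L)$. Then $\lambda(x)^2\xi(x)\ge\nu/2$. The same contraction argument, based at $x$, gives a zero $z$ of $F$ with
$$|z-x|\le2|F(x)|/\lambda(x)<\rho\lambda(x)\xi(x)/(64L).$$
Hence $\lambda(z)\ge\lambda(x)/2$. By (2), the $y$-distance from $x$ to $z$ is less than $\rho\lambda(x)/(32L)\le r_z/2$. So $x$ lies in an inner ball. ∎

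## C. Proofs of Theorem 1 and Corollary 1

Write $A\lesssim B$ for $A\le\Lambda^{O(1)}B$, and put $F=F_\theta$. Sets defined by the existence of a table or a field are projections of Borel sets, and so are measurable.

At a cost of $O(\sigma)$ in probability, we restrict all events and expectations to
$$\max_m|c_m|\le C\sqrt{\log(p/\sigma)}\quad\text{and}\quad\xi(x_0)\ge\sigma .$$
Each derivative of a polynomial in Bernstein form costs a factor $O(p)$. So there are deterministic $1\le L\lesssim1$ and $\eta\lesssim\sigma$ such that $\|F\|_{C^2}\le L$ and $\|F_{\theta'}-F\|_{C^1}\le\eta$ for all $\theta'\in N_\sigma(\theta)$.

**Lemma C.1.** *For $\sigma\le t\le1$ we have $\mathbb P[\nu\le t]\lesssim t$. For any fixed segment $S\subset\Delta$, also $\mathbb P[\min_S|F|\le t]\lesssim t$.*

*Proof.* The coefficients $c_m=a(m/(p-1))$ represent any given affine map $a$. Thus the linear map $c\mapsto(F(x),DF(x))$ has a right inverse of norm $O(p)$, and this Gaussian vector has density $\lesssim1$. The $2\times2$ matrices with norm at most $L$ and least singular value at most $l$ have volume $O(L^3l)$. Hence, for fixed $x$,

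$$\mathbb P[|F(x)|\le t]\lesssim t^2,\qquad\mathbb P[|F(x)|\le t,\ \lambda(x)\le l]\lesssim t^2l.\tag{5}$$

A union bound over a $t$-net of $S$ proves the second claim. A net of $\partial\Delta$ likewise handles the case where $\nu\le t$ is attained at a point with $\xi\le t$.

Suppose instead that it is attained at $x$ with $a\le\xi(x)\le2a$, where $a=2^jt$ and $j\ge0$. Then $\lambda(x)\le l:=\sqrt{t/a}$. Center at $x$ a rectangle with side $t/(2l)$ in the least singular direction and side $t/2$ across it. The rectangle lies in the band $\{a/2\le\xi\le3a\}$. By Taylor's formula, $|F|\le2Lt$ and $\lambda\le2Ll$ on it.

The band has area $O(a)$. By (5), the expected area of the points in the band that satisfy these two bounds is $\lesssim at^2l$. The rectangle has area $t^2/(4l)$, so Markov's inequality gives probability $\lesssim al^2=t$. Sum over the $O(\log(e/\sigma))$ values of $j$. ∎

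**One target.** Fix discs $D'\subset D$ as in Appendix A, with radii $r$ and $2r$, where $r\ge\sigma/10$, and with gap $g$. If $x_0\notin D$, all coordinates on $S$ are at least $r\sigma$. They are monotone, so $\ell\lesssim1$. Let $v$ be the minimum of $|F|$ on the segment from $x_0$ to the center of $D$, and let $\delta=C_1L\eta/(\nu\rho)$. When $\nu>0$ the zeros of $F$ in $\Delta$ are nondegenerate, so $N_0\le p^2$ by Bézout's theorem. We claim that

$$\mathbb P\big[\delta>g/100,\ \text{or }x_0\notin D\text{ and the angle }0\text{ is uncertain}\big]\lesssim\sqrt{\sigma/g}.\tag{6}$$

Condition on $x_0$ and on the circle $\{e^{\mathrm i\varphi}c\}$ through the coefficient vector $c$. The quantities $\nu,\rho,v,\delta$ and $\max_m|c_m|$ are constant on this circle. The conditional density of $\varphi$ is proportional to $\exp(\operatorname{Re}\langle e^{\mathrm i\varphi}c,\mathbb Ec\rangle/s^2)$. Its logarithm has Lipschitz constant $\lesssim1$, so the density is $\lesssim1$.

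The angle $0$ is uncertain for $e^{\mathrm i\varphi}F$ exactly when $\varphi$ is uncertain for $F$. By Proposition A.1, the conditional probability in (6) is
$$\lesssim\sqrt{K\delta}\lesssim\sqrt{\sigma/(g\nu\rho v)} .$$
This bound is trivially true when $\delta>g/100$.

By Lemma C.1 we may discard the event $\min(\nu,v)<\sigma$, and on its complement $\mathbb E[1/\nu]\lesssim1$ and $\mathbb E[1/v]\lesssim1$. Since $x_0$ is uniform in a planar region, $\mathbb E[1/\rho\mid\theta]=O(1+N_0)$. Now (6) follows from
$$\mathbb E(\nu\rho v)^{-1/2}\le\big(\mathbb E[1/(\nu\rho)]\;\mathbb E[1/v]\big)^{1/2}\lesssim1 .$$

Outside the event in (6), Lemma B.1 turns every $F_{\theta'}$ with $\theta'\in N_\sigma(\theta)$ into a $0$-field. We call its trajectory from $x_0$ the *aligned trajectory* of $\theta'$.

**Proof of Theorem 1(a).** We may assume that $\sigma$ is small. Center the discs at $e_i$ and take $r=\sqrt\sigma$. By the second inequality in (1), $g$ can be taken to be an absolute constant. Except with probability $\lesssim r$, we have $x_0\notin D$ and $|f_i(e_i)-f_j(e_i)|\ge100Lr$ for both $j\ne i$. These differences then keep their signs within distance $10r$ of $e_i$, for all tables in $N_\sigma(\theta)$.

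If one difference is negative, the corresponding ratio $x_j/x_i$ increases near $e_i$, and the basin is empty for all these tables.

If both are positive, every trajectory that comes within $3r$ of $e_i$ converges to it. Suppose that $x_0\in\mathcal B_i(\theta')\setminus\mathcal B_i(\theta'')$. The aligned trajectory of $\theta'$ converges to $e_i$, so it reaches $D'$. The aligned trajectory of $\theta''$ avoids $D$, because $h$ moves points of $D$ by less than $r$. So the angle $0$ is uncertain, and (6) applies. ∎

**Proof of Theorem 1(b).** Take $r=g=\varepsilon/10$, and apply (6) to the $O(\varepsilon^{-2})$ centers in an $r$-net of $\Delta$. The total probability is $\lesssim\varepsilon^{-5/2}\sqrt\sigma$.

Suppose that none of these events occurs, and that two trajectories are at Hausdorff distance more than $10r$. Then one aligned trajectory has a point at distance more than $8r$ from the other. For a net point within $r$ of it, the first aligned trajectory reaches $D'$ and the second avoids $D$. In particular $x_0\notin D$. So the angle $0$ is uncertain, a contradiction. ∎

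**Proof of Corollary 1.** The table has $O(p^2)$ entries. If $\sigma$ is a suitable multiple of $\sqrt{\log(pn)/n}$, then $\|\hat\theta-\theta\|_\infty\le\sigma$ with conditional probability at least $1-1/n$. Theorem 1(a) gives the first claim.

For the interval, take the infimum and supremum of $b_i$ over $N_\sigma(\hat\theta)$. On the same event, $\theta\in N_\sigma(\hat\theta)\subset N_{2\sigma}(\theta)$. This gives the coverage, and Theorem 1(a) bounds the expected width. ∎

## D. Tools for the Lower Bounds

From now on, constants may depend on the construction and on the law of the game, but not on $n$. Let $\operatorname{err}(\theta)$ be the probability that a given procedure makes a gross error on the table $\theta$.

**Lemma D.1.** *Let $\theta(t)$ be a curve of tables with bounded speed. Let $J$ be an interval of length at most $cn^{-1/2}$, with $c$ small. If $J$ contains intervals $J_1,J_2$ with $b_i\ge0.99$ on $J_i$, then $\int_J\operatorname{err}\,dt\ge\frac12\min(|J_1|,|J_2|)$.*

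*Proof.* By the chain rule, the relative entropy between the observation sequences under $\theta$ and $\theta'$ is at most $np\|\theta-\theta'\|_\infty^2/2$. For two parameters in $J$, Pinsker's inequality then bounds the total variation distance by $1/2$. So $\operatorname{err}(\theta(t_1))+\operatorname{err}(\theta(t_2))\ge1/2$ whenever $t_i\in J_i$. Integrate over subintervals of equal length. ∎

**Model fields.** Fix a ball $Y=\{|y|\le R\}$ with $\operatorname{vol}Y\ge0.99$. We build smooth maps $\Delta\to H$ by prescribing them on parts of $\Delta$ and extending them by a partition of unity. For $i=1,2$, on a small neighborhood of $e_i$ we use the constant field $\Pi e_i$. A smaller neighborhood is then a *trap*: its points converge to $e_i$, also under all nearby fields.

We also *steer* compact discs to given destinations. To do so, choose an embedded arc to the destination in the region where the field is not yet prescribed, and make it a trajectory. A thin tube of trajectories follows it. In a flow box at the start of the arc, add a transverse contraction that takes the disc into this tube. The passage takes bounded time, so it persists under small perturbations.

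Every polynomial map $\Delta\to H$ of degree at most $p-1$ equals $F_\theta$ for some table. By the Weierstrass theorem with derivatives, any affine family of model fields with finitely many parameters can be approximated in $C^6$, to any fixed accuracy, by an affine family of tables, for all sufficiently large $p$. Finally, a smoothed game has density bounded below on bounded sets. So it suffices to bound the Lebesgue integral of $\operatorname{err}$ over a fixed bounded set of tables.

## E. Proof of Theorem 2

Surround $Y$ by a large annulus with coordinates $(r,\vartheta)$, where $r\in[-1,1]$ increases outward. On it prescribe $\dot\vartheta=1$ and $\dot r=r^2/100+a$, where $a$ is a small parameter. Write the return map to the section $\vartheta=0$ as $r\mapsto r+\psi(r)$.

Choose two disjoint closed intervals $E_1,E_2$ inside $(1/4,\,1/4+\psi(1/4))$, so short that they leave the annulus through disjoint arcs. Steer neighborhoods of these arcs to the traps of $e_1$ and $e_2$. Inside the annulus, move $Y$ by a constant field onto a transverse segment, and steer it so that it meets the section in a short interval $I$ near $r=-1/2$. The length of $I$ can be chosen without affecting the annulus.

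Approximate this family by a line of tables. Then $\psi''>0$, and $\mu=\min\psi$ passes through $0$ with derivative in $a$ bounded away from zero. Use small $\mu>0$ as the parameter. We have $\psi(r)\asymp\mu+(r-r_\mu)^2$, where $r_\mu$ is the minimizer. So an orbit $(r_j)$ takes $\Theta(\mu^{-1/2})$ steps to go from $I$ to $1/4$.

Along an orbit in $[-3/4,3/4]$,
$$\psi(r_{j+1})=\psi(r_j)\big(1+\psi'(r_j)+O(\psi(r_j))\big),\qquad\sum_j\psi(r_j)\le2 .$$
Hence $\partial r_j/\partial r_i\asymp\psi(r_j)/\psi(r_i)$. It follows that the images of $I$ have length $O(|I|)$, and that
$$|\partial_\mu r_j|\le C\sum_{i\le j}1/\psi(r_i)\le C\mu^{-3/2}.$$

Fix $r_0\in I$, let $j$ be the first index with $r_j\ge1/4$, and define
$$T(\mu)=j-\frac{r_j-1/4}{\psi(1/4)} .$$
This function is continuous, has order $\mu^{-1/2}$, and has local Lipschitz constant $O(\mu^{-3/2})$. If $I$ is short enough, then for $i=1,2$ we have $Y\subset\mathcal B_i$ whenever $T\bmod1$ lies in a certain fixed interval.

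For a large constant $A$, the function $T$ drops by at least $c\mu_*^{-1/2}$ over $[\mu_*,A\mu_*]$. So this range contains $\Omega(\mu_*^{-1/2})$ intervals with disjoint interiors on which $T$ goes from an integer to the next lower one. At least half of them have length $O(\mu_*^{3/2})$. By the Lipschitz bound, each contains intervals $J_1,J_2$ of length $\Omega(\mu_*^{3/2})$ with $b_i\ge0.99$ on $J_i$.

Take $\mu_*$ to be a small multiple of $n^{-1/3}$. Lemma D.1 gives $\int\operatorname{err}\,d\mu=\Omega(n^{-1/3})$. The estimates are uniform over nearby parallel lines of tables, so Fubini's theorem completes the proof. ∎

## F. Proof of Theorem 3

### F.1 The Model

**The funnel.** Write $y=(y_1,w)\in\mathbb R\times\mathbb R^2$. On the cylinder $|y_1|\le3R$, $|w|\le2R$, prescribe
$$\dot y_1=\frac{(y_1-2R)^2}{1000R},\qquad\dot w=-w .$$

**The chaotic map.** Let $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ act on the torus $\mathbb T^2$, and now let $\lambda=(3+\sqrt5)/2$. Use linear coordinates in which $A(u,v)=(\lambda u,v/\lambda)$ and distinct lattice points are at least $1000$ apart. Choose a smooth function $g$ such that:

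- $0<g'\le1.1$, and $g(v)=v/\lambda$ for $|v|\le1$ and for $|v|\ge30$;
- $g(-10)<-10$;
- $g(v)<v$ for $v>0$, except that $g(10)=10$ with $g''(10)<0$.

Let $\chi$ be a cutoff equal to $1$ on $[-5,5]$ and supported in $[-6,6]$. Modify $A$ near the origin to
$$\Phi(u,v)=\big(\lambda u,\ v/\lambda+\chi(u)(g(v)-v/\lambda)\big).$$
The fixed point $(0,10)$ acts as a closed gate between the origin and the rest of the torus.

The diffeomorphism $\Phi$ is isotopic to $A$ relative to the origin. Let $M$ be its mapping torus, with the suspension flow. Then $M$ minus the orbit of the origin is diffeomorphic to the complement of the figure-eight knot in $S^3$ (see Birman & Williams, 1983).

**The connections.** Put
$$U=\{|u|<1,\ |v|<1\}\setminus\{|u|\le0.3,\ v\ge0.2\}.$$
This connected open set contains the origin, the point $\Phi^{-1}(2,0)$, and the two rectangles
$$E_1,E_2=\{0.5\le\pm u\le0.6,\ 0.1\le v\le0.5\}.$$
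Let $P\subset M$ be the compact image of $(\mathbb T^2\setminus U)\times[0,1]$. Attach three short flow boxes in $U\times[0,1]$. Two start at neighborhoods of $E_1$ and $E_2$, and one ends at a neighborhood of the section point $(2,0)$.

Project $S^3$ stereographically from a point of $U\times(0,1)$ outside these boxes and off the knot. This embeds $P$ and the boxes in $\mathbb R^3$, with the free ends of the boxes accessible from infinity. Place this set away from the funnel and the traps, and prescribe the suspension flow near it. Steer the first two boxes to the traps of $e_1$ and $e_2$. Continue the axis of the funnel from $y_1=3R$ through the third box to $(2,0)$.

**The parameters.** Add $a_1H_1+a_2H_2+a_3H_3$ to the field, where the $H_i$ have disjoint supports:

- $H_1=\partial_{y_1}$ on the funnel, and $H_1$ is tangent to its continued axis;
- $H_2$ pushes in the direction of decreasing $v$ near the gate orbit;
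- $H_3$ lies in the third box and moves the arrival point to $(2+a_3,0)$.

### F.2 Passing to Tables

Approximate this family by tables. Below, $o(1)$ denotes a quantity that can be made as small as we wish by a close enough approximation, chosen independently of $n$.

Multiply the difference between $F_\theta$ and the suspension field by a fixed cutoff that equals $1$ on $P$ and is supported near $P$. Adding the result to the suspension field gives an auxiliary flow on all of $M$. Its return map $\Phi_\theta$ is smooth in $\theta$ and $C^5$-close to $\Phi$. The true trajectory follows $\Phi_\theta$ from every section point at distance at least $0.04$ from $U$.

We use the following form of the invariant manifold theorem (Fenichel, 1971; Hirsch et al., 1977).

> Consider the product of a smooth circle diffeomorphism with derivative at least $\beta\in(0,1]$ and a linear contraction of norm less than $\beta^5$. Every sufficiently $C^5$-close smooth map has a unique nearby invariant circle, which is a graph over the original one. It contains every point whose backward orbit stays nearby. Every nearby orbit converges, at a uniform exponential rate, to an orbit on the circle that starts at almost the same circle coordinate. In a smooth finite-dimensional family, the graph is jointly $C^4$ in the parameters and depends continuously in $C^4$ on the family. The same holds for flows, with the conditions imposed on the time-one map.

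Apply this to the funnel, and to the inverse of $(u,v)\mapsto(\lambda u,g(v))$ near the box
$$B=\{|u|\le1.5,\ -10\le v\le12\}.$$
In both cases, extend the interval dynamics to a circle and cut off the perturbation in a fixed way. The rate condition for the inverse map is $1.1^5<\lambda$. In the funnel the tangential rate is at most $0.01$ in absolute value and the normal rate is $1$.

We obtain an invariant curve in each case, and three $C^3$ functions of the table:

- $\mu_1(\theta)$, the minimum of $\dot y_1$ on the funnel curve;
- $\mu_2(\theta)$, the minimum near $v=10$ of $v-g_\theta(v)$, where $g_\theta$ is the map induced on the gate curve;
- $q(\theta)$, the section point reached by the trajectory from the outgoing end of the funnel curve.

As functions of $(a_1,a_2,a_3)$, they are $C^2$-close to those of the model. So there is a table $\theta^*$ at which $\mu_1=\mu_2=0$ with independent differentials. Moreover, there are $C^3$ coordinates $(\mu_1,\mu_2,t,\omega)$ on a box of tables around $\theta^*$ in which

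$$q=(2,0)+o(1),\qquad\partial_tq=(1,0)+o(1),\qquad\partial_t\Phi_\theta=o(1).\tag{7}$$

Here $t$ ranges over a fixed interval $I$, and $\omega$ collects the remaining coordinates.

Let $N=\lceil\log_2n\rceil$ and $T=\lceil2\log_2N\rceil$. Fix $\omega$, and fix

$$0<\mu_1\le N^{-4},\qquad c_1T^{-2}\le\mu_2\le2c_1T^{-2},\tag{8}$$

where $c_1$ is a small constant. Passing a nondegenerate minimum of speed $\mu$ takes time $\Theta(\mu^{-1/2})$. Together with the invariant manifold theorem, this gives three facts.

**(F1)** Every trajectory from $Y$ reaches the section within distance $Ce^{-cN^2}$ of $q(\theta)$.

**(F2)** The first $T$ preimages of any point of $U^+=\{|u|,|v|\le1.1\}$ lie in $B$. Indeed, backward iteration preserves $|u|\le1.5$ and $v\ge-10$. The height stays within $o(1)$ of that of a backward orbit on the gate curve, which needs more than $T$ steps to pass $v=11$.

**(F3)** An orbit on the gate curve that starts at height at most $12$ falls below height $0.45$ within $CT$ steps.

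### F.3 Expansion in the Parameter

Let $z_j(t)=(u_j(t),v_j(t))$ be a lift to $\mathbb R^2$ of $\Phi_\theta^j(q(\theta))$. Choose $\kappa\ge1$ so that the second component of $\Phi$ has $u$-derivative at most $\kappa/10$ in absolute value. Use the norm $\|(a,b)\|=\max(|a|,|b|/\kappa)$, in which $\|D\Phi_\theta\|\le3$.

We have $z_{j+1}'=D\Phi_\theta\,z_j'+\partial_t\Phi_\theta$. By (7) and induction,

$$u_0'\ge\tfrac12,\qquad|v_j'|\le\kappa u_j',\qquad2u_j'\le u_{j+1}'\le3u_j'.\tag{9}$$

Differentiating again gives $\|z_{j+1}''\|\le3\|z_j''\|+C(u_j')^2$. Since $(u_{j+1}')^2\ge4(u_j')^2$, the ratio $\|z_j''\|/(u_j')^2$ is bounded uniformly in $j$. We thus have *bounded distortion*: on any interval over which $u_j$ changes by a bounded amount, $u_j'$ is constant up to a bounded factor.

Let $\ell_0$ and $j_0$ be constants of the model, specified in Section F.5. Partition $I$ into *pieces* over which $u_N$ increases by between $\ell_0$ and $2\ell_0$. By (9), each piece has length $O(1/n)$.

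### F.4 Most Pieces Survive

Call a piece *spoiled* if it contains a parameter with $z_i\in U^+$, modulo the lattice, for some $i\le N+j_0$. Since $z_0\notin B$, (F2) then gives $j=i-T>0$ and $z_j,\dots,z_{j+T}\in B$.

Fix $j$ and one lattice translate of $B$. The image of a translate of $B$ meets only one translate of $B$. So all parameters for which $z_j$ lies in the fixed translate and stays in $B$ for $T$ more steps have values of $u_{j+T}$ within $3$ of each other. By (9), their values of $u_j$ lie within $3\cdot2^{-T}$ of each other. Also, $u_j$ changes by $O(2^{-T})$ over any piece, because $j\le N+j_0-T$.

The curve $z_j$ is a $\kappa$-Lipschitz graph over a $u$-interval whose length is bounded below. It meets $O(1)$ translates of $B$ per unit length. By bounded distortion, this value of $j$ spoils a fraction $O(2^{-T})$ of $I$. The total spoiled fraction is $O(N2^{-T})$, which is less than $1/2$ for large $n$.

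### F.5 Every Surviving Piece Has Both Outcomes

Let $J$ be an unspoiled piece. Every point of the plane is within bounded distance of the lattice. So, for large enough constants $\ell_0$ and $V$, some lattice translate of the graph $z_N(J)$ crosses the strip $|u|\le1$ at heights in $[10,V]$. Use this translate, and at each later step keep only the part of the curve over $|u|\le1$. This gives nested subintervals of $J$, with a common point $t_\infty$.

On this strip the second component of $\Phi$ equals $g(v)$ for $|v|\le500$, and is within $30$ of $v/\lambda$ elsewhere. So $\Phi$ brings heights in $[10,V]$ into $[10,11]$ in a bounded number of steps and keeps them there. It then multiplies slopes by at most $1.1/\lambda$ per step.

Hence there is a constant $j_0$, depending only on the model, such that for a close enough approximation the retained curve at time $N+j_0$ has heights in $[9,11.5]$ and slope at most $0.01$. At all later times its heights stay in $[-1,12]$ and its slope stays at most $0.01$.

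From time $N+j_0$ on, the orbit at $t_\infty$ stays in $B$, so it lies on the gate curve. By (F3), its height first falls below $0.45$ at a time $N'\le N+j_0+CT$. At that time the height is at least $0.45/\lambda-o(1)>0.16$. The retained curve therefore crosses both $E_1$ and $E_2$.

Let $J_1,J_2\subset J$ be the parameter intervals of these two crossings. By (9) and bounded distortion,
$$|J_i|\ge c\,3^{-(N'-N)}|J|\ge N^{-C}|J| .$$

For $t\in J_i$, the points $z_0,\dots,z_{N'-1}$ stay at distance at least $0.05$ from $U$. Up to time $N+j_0$ this holds because $J$ is unspoiled. Afterwards the points have $|u|\le0.25$ and $0.4\le v\le12$.

By (F1), every trajectory from $Y$ follows this orbit within distance $C3^{N'}e^{-cN^2}$, which tends to zero. For large $n$, each of them arrives in the steered neighborhood of $E_i$ and converges to $e_i$. Thus $b_i\ge0.99$ on $J_i$.

Apply Lemma D.1 to each unspoiled piece and sum. This gives $\int_I\operatorname{err}\,dt\ge N^{-C}$. The values of $(\mu_1,\mu_2,\omega)$ allowed by (8) have measure at least $cN^{-4}T^{-2}$. Integrating over them and enlarging $C$, the probability of a gross error is at least $(\log n)^{-C}$. ∎
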